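# Exact Minimax Risk for a Biased Density When the Mixing Time Grows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation of a density from $n$ biased observations. The weight is bounded away from zero and infinity, the bivariate densities are bounded, and the strong mixing coefficients are at most $\gamma\exp(-(m/\tau)^\theta)$, where the mixing time $\tau\in[1,n^{1-\delta}]$ may grow with $n$. Over Besov balls $B^s_{p,r}$ of bounded densities, with $p\ge2$ or $s>1/p$, the minimax mean integrated squared error has order $n^{-2s/(2s+1)}+\tau(\ln n)^{1/\theta}/n$. A wavelet estimator attains this order without using the smoothness or the mixing parameters. When the second term dominates and the weight is Riemann integrable, we obtain the exact asymptotic constant.

## 1. Introduction

In the biased density model, the observations $Z_1,\dots,Z_n$ have the density

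$$g(x)=\mu_f^{-1}w(x)f(x),\qquad \mu_f=\int_0^1w(y)f(y)\,dy,\tag{1.1}$$

where the weight $w$ is known and the density $f$ is to be estimated. For independent data, Efromovich [2] found the sharp asymptotics of the mean integrated squared error (MISE).

Chesneau [1] considered stationary sequences with bounded bivariate densities and strong mixing coefficients $a_m\le\gamma\exp(-cm^\theta)$. His adaptive estimator has MISE $O\big(((\ln n)^{1+1/\theta}/n)^{2s/(2s+1)}\big)$ over Besov balls. The proof uses a Bernstein inequality with blocks of length about $\tau(\ln n)^{1/\theta}$, where $\tau=c^{-1/\theta}$, and this length multiplies the variance. We ask how much of that cost belongs to the problem itself.

For unbiased data and fixed mixing parameters, the independent rate is known to be attainable adaptively under $\beta$-mixing [3–6], and up to logarithms under strong mixing [4, 7, 8]. The cost of dependence is then hidden in constants and remainders. To measure it, we keep the assumptions of [1] and let $\tau$ vary in $[1,n^{1-\delta}]$. We prove that the minimax MISE has order

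$$n^{-2s/(2s+1)}+\frac{\tau(\ln n)^{1/\theta}}{n}.\tag{1.2}$$

So the block length of [1] is the correct measure of dependence, logarithm included, but its cost is additive. When the second term dominates and $w$ is Riemann integrable, the minimax MISE is asymptotic to

$$B\,\Big(\sup_f\mu_f\Big)^2\int_0^1\frac{dx}{w(x)^2}\;\frac{\tau}{n}\left(\frac{\ln(n/\tau)}{2\max(s,1)}\right)^{1/\theta},\tag{1.3}$$

where $B$ bounds the difference between the bivariate densities and the product of their marginals. The bias acts here through $\mu_f^2\int w^{-2}$, whereas in [2] it acts through $\mu_f\int f/w$.

Two further results explain the form of (1.3). The elbow at $s=1$ is a nonlinear effect: for $w\equiv1$ and $s<1$, linear estimators lose at least the factor $s^{-1/\theta}$. The logarithm occurs because only bivariate densities are controlled: for $p\ge2$, it disappears if trivariate densities are bounded too.

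The closest results we know concern continuous-time processes [9, 10]. For planar diffusions sampled up to time $T$, Amorino and Gloter [11] obtain pointwise upper bounds which switch between the independent rate and $\ln T/T$. Lower bounds of order $\ln T/T$ are given in [12, 13]. That logarithm comes from the singularity of the transition density at short lags, which our assumptions exclude. Ours comes from rare long stays in small intervals. The use of rare long stays to test mixing inequalities is classical; see [14]. We have not found (1.2) or (1.3) in the literature, even for $w\equiv1$.

Sections 2 and 3 specify the model and the function classes. Section 4 constructs the estimators, Section 5 states the theorems, and Section 6 proves them.

## 2. Assumptions on the Model

The weight $w$ is a fixed measurable function on $[0,1]$ with

$$0<w_-\le w\le w_+<\infty.\tag{2.1}$$

Fix $\gamma,\theta,B>0$ and $\delta\in(0,1)$. The mixing time $\tau=\tau_n$ is any sequence such that

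$$1\le\tau\le n^{1-\delta}.\tag{2.2}$$

The process $(Z_i)_{i\in\mathbb Z}$ is strictly stationary with marginal density (1.1). Let $a_m$ be the supremum of $|\mathbb P(E\cap E')-\mathbb P(E)\mathbb P(E')|$ over $E\in\sigma(Z_i,i\le0)$ and $E'\in\sigma(Z_i,i\ge m)$. We require

$$a_m\le\gamma\exp\big(-(m/\tau)^\theta\big),\qquad m\ge1.\tag{2.3}$$

We also require $(Z_0,Z_m)$ to have a density satisfying

$$\sup_{x,y}\big|g_{(Z_0,Z_m)}(x,y)-g(x)g(y)\big|\le B,\qquad m\ge1.\tag{2.4}$$

For constant $\tau$, these are the dependence assumptions of [1].

## 3. Wavelets and Besov Balls

We write $\|\cdot\|$ for the norm of $\mathbb L^2([0,1])$ and for Euclidean norms. We use an orthonormal wavelet basis on $[0,1]$ from [15], of class $C^1$ and with $\nu>s$ vanishing moments. Its coarsest level is $j_0$, and we relabel the scaling functions $\phi_{j_0,k}$ as $\psi_{j_0-1,k}$.

The functions $\phi_{j,k}$ and $\psi_{j,k}$ are bounded by $C2^{j/2}$ and have supports of length at most $C2^{-j}$. Each support meets a bounded number of others of the same level. For $j\ge j_0$, the space $V_j$ spanned by the $\psi_{j',k}$ with $j'<j$ also has the orthonormal basis $(\phi_{j,k})_{0\le k<2^j}$, and

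$$\|u'\|\le C2^j\|u\|,\qquad u\in V_j.\tag{3.1}$$

The Besov norm $\|u\|_{s,p,r}$ is the $\ell^r$ norm of the sequence

$$2^{j(s+1/2-1/p)}\big\|(\langle u,\psi_{j,k}\rangle)_k\big\|_{\ell^p},\qquad j\ge j_0-1.$$

As in [1], we take $1\le r\le\infty$ and either $2\le p\le\infty$, $s>0$, or $1\le p<2$, $s>1/p$.

Fix $A>1$ and $M>\|1\|_{s,p,r}$. Let $\mathcal F$ be the set of densities $f$ on $[0,1]$ with $f\le A$ and $\|f\|_{s,p,r}\le M$. Let $\mathcal P_n$ be the set of stationary laws satisfying (1.1), (2.3) and (2.4) with $f\in\mathcal F$. The minimax risk is

$$R_n=\inf_{\hat f}\sup_{\mathcal P_n}\mathbb E\|\hat f-f\|^2,$$

where $\hat f$ ranges over all estimators based on $Z_1,\dots,Z_n$. Throughout,

$$N=\frac n\tau,\qquad\kappa=\frac1{2\max(s,1)},\qquad\ell_n=\tau(\kappa\ln N)^{1/\theta},\qquad\bar\mu=\sup_{f\in\mathcal F}\mu_f.\tag{3.2}$$

By (2.2), $\ell_n\asymp\tau(\ln n)^{1/\theta}$, $\tau=o(\ell_n)$ and $\ell_n=o(n)$.

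## 4. Estimators

We take $n$ large. We estimate $q=f/\mu_f=g/w$ and then multiply by the usual estimator

$$\hat\mu=\Big(\frac1n\sum_{i=1}^n\frac1{w(Z_i)}\Big)^{-1}.$$

Let $2^J\le n<2^{J+1}$ and $n'=\lfloor n/5\rfloor$. Three separated segments of the sample give unbiased estimators of $\beta_{j,k}=\langle q,\psi_{j,k}\rangle$:

$$Y^{(a)}_{j,k}=\frac1{n'}\sum_{i=(2a-2)n'+1}^{(2a-1)n'}\frac{\psi_{j,k}(Z_i)}{w(Z_i)},\qquad a=1,2,3.\tag{4.1}$$

**The adaptive estimator.** At each level $j\le J$, group the indices $k$ according to the value of

$$\big\lceil\log_2\max\big(1,\sqrt n\,|Y^{(1)}_{j,k}|\big)\big\rceil.$$

For each nonempty group $S$, let a subscript $S$ denote the corresponding vector of coefficients, and put

$$\hat\beta_S=\frac{\langle Y_S^{(2)},Y_S^{(3)}\rangle}{\|Y_S^{(2)}\|^2+|S|/n}\,Y_S^{(2)},\qquad\hat f^{\rm ad}=\hat\mu\sum_{j\le J}\sum_k\hat\beta_{j,k}\psi_{j,k}.\tag{4.2}$$

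This estimator uses only the data, $w$ and the basis. Fitting coefficients on a separate subsample is the idea of linear aggregation; see [16].

**The sharp estimator.** This one is not adaptive. It is designed for the regime

$$\ell_n/n^{1/(2s+1)}\to\infty.\tag{4.3}$$

Set $D_0=(n/\ell_n)^{1/(2s)}$ and $\omega=\min\{(\ell_n/D_0)^{1/4},\ln n\}$, so that $\omega\to\infty$. Define integers $j_1,D_1,b$ by

$$\omega D_0\le2^{j_1}<2\omega D_0,\qquad D_1=\lceil\omega^2D_0\rceil,\qquad b=\lceil\omega^3D_0\rceil.$$

Then

$$2^{j_1}=o(D_1),\qquad D_1=o(b),\qquad b=o(\ell_n),\qquad D_1\le CN^{1/(2s)}(\ln n)^2.\tag{4.4}$$

For the high frequencies we use level-dependent thresholds, in the spirit of [17]. Let $p_*=\min(p,2)$, $\lambda=p_*/(4-p_*)$, and

$$\rho_j=\frac{2^j+\ell_n}n,\qquad\sigma_j^2=2^{-j}\rho_j,\qquad t_j=\sigma_j(2^{2js}\rho_j)^{\lambda/2}.\tag{4.5}$$

Put

$$\hat q_+=\sum_{j=j_1}^J\sum_kY^{(2)}_{j,k}\,\mathbb I_{\{|Y^{(1)}_{j,k}|>t_j\}}\psi_{j,k}.$$

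For the low frequencies, divide $[0,1]$ into $D_1$ equal bins. Let $I(x)$ be the bin containing $x$, and let $Q$ be the orthogonal projection onto functions constant on bins. With $T=\lfloor n/b\rfloor$, form the block histograms and their truncated average:

$$X_t(x)=\frac{D_1}b\sum_{i=(t-1)b+1}^{tb}\frac{\mathbb I_{\{Z_i\in I(x)\}}}{w(Z_i)},\qquad\hat h=\frac1T\sum_{t=1}^T\min\big(X_t,\sqrt N\big).\tag{4.6}$$

Let $\hat q_-$ minimize $\|Q(u+\hat q_+)-\hat h\|$ over $u\in V_{j_1}$. Let $\hat q$ be $\hat q_-+\hat q_+$ clipped to $[0,A/w_-]$, and set $\hat f^{\rm sh}=\hat\mu\hat q$.

## 5. Results

All statements are under the assumptions of Sections 2 and 3. Let $\mathcal I(w)\ge w_+^{-2}$ be the lower Darboux integral of $w^{-2}$ on $[0,1]$.

**Theorem 5.1 (lower bounds).** *We have $\liminf n^{2s/(2s+1)}R_n>0$ and*

$$R_n\ge(1-o(1))\,B\bar\mu^2\,\mathcal I(w)\,\frac{\ell_n}n.\tag{5.1}$$

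The proof of (5.1) places all the information about a perturbation of $f$ in rare stretches of time, each spent in one small interval.

**Theorem 5.2 (upper bound for $\hat f^{\rm ad}$).** *There is a constant $C$, independent of $n$ and $\tau$, such that for large $n$,*

$$\sup_{\mathcal P_n}\mathbb E\|\hat f^{\rm ad}-f\|^2\le C\Big(n^{-2s/(2s+1)}+\frac{\ell_n}n\Big).$$

These two theorems prove (1.2). Within the range (2.2), the independent rate is therefore attainable if and only if $\tau=O\big(n^{1/(2s+1)}(\ln n)^{-1/\theta}\big)$. For constant $\tau$, the whole logarithmic factor of [1, Theorem 5.2] is removed.

**Theorem 5.3 (exact constant).** *Under (4.3),*

$$\sup_{\mathcal P_n}\mathbb E\|\hat f^{\rm sh}-f\|^2\le(1+o(1))\,B\bar\mu^2\int_0^1w^{-2}\;\frac{\ell_n}n.$$

*If $w$ is also Riemann integrable, then $R_n$ is asymptotic to (1.3).*

The processes used for Theorem 5.1 satisfy (2.3) for the $\beta$-mixing coefficients too. Theorems 5.1–5.3 are thus unchanged if strong mixing is replaced by $\beta$-mixing.

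**Theorem 5.4 (lower bound for linear estimators).** *Let $w\equiv1$ and $s<1$. For any deterministic kernels $K_n\in\mathbb L^2([0,1]^2)$, the estimator $\hat f=n^{-1}\sum_iK_n(Z_i,\cdot)$ satisfies*

$$\sup_{\mathcal P_n}\mathbb E\|\hat f-f\|^2\ge(1-o(1))\,s^{-1/\theta}B\,\frac{\ell_n}n.$$

*Under (4.3), the right side is asymptotic to $s^{-1/\theta}R_n$.*

**Theorem 5.5 (bounded trivariate densities).** *Let $p\ge2$. Restrict $\mathcal P_n$ to the laws under which every triple of observations with distinct indices has a density bounded by a fixed constant. Then the linear wavelet estimator of [1],*

$$\hat f^L=\frac{\hat\mu}n\sum_k\sum_{i=1}^n\frac{\phi_{j,k}(Z_i)}{w(Z_i)}\phi_{j,k},\qquad2^j\asymp n^{1/(2s+1)},$$

*has MISE at most $C(n^{-2s/(2s+1)}+\tau/n)$, uniformly over these laws.*

## 6. Proofs

Constants $C$ may depend on the fixed parameters, but not on $n$, $\tau$, the wavelet indices or the law in $\mathcal P_n$. All $o(\cdot)$ terms are uniform over $\mathcal P_n$.

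### 6.1. Auxiliary Results

Let $X$ and $X'$ be measurable with respect to two $\sigma$-fields with strong mixing coefficient $a$. For real variables, the inequalities of Ibragimov and Davydov (see [18]) give

$$|\operatorname{Cov}(X,X')|\le4a\|X\|_\infty\|X'\|_\infty,\qquad|\operatorname{Cov}(X,X')|\le10\,a^{1/3}\big(\mathbb E|X|^3\,\mathbb E|X'|^3\big)^{1/3}.\tag{6.1}$$

For variables in a separable Hilbert space with $\|X\|,\|X'\|\le H$ almost surely, Dehling and Philipp [19] give

$$|\mathbb E\langle X-\mathbb EX,X'-\mathbb EX'\rangle|\le CaH^2,\tag{6.2}$$

with a universal constant $C$.

*Decoupling.* The segments in (4.1) are separated by $n'$ observations, and $a_{n'}$ decays faster than any power of $n$ by (2.2). Consider a sum of polynomially many products $G_1G_2G_3$, where $G_a$ depends only on segment $a$ and is bounded by a fixed power of $n$. Applying (6.1) twice to each product shows that the expectation of the sum can be computed as if the segments were independent, with error $O(1/n)$.

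*Coefficient bounds.* The Besov condition, with Hölder's inequality when $p>2$, gives

$$\sum_k|\beta_{j,k}|^{p_*}\le C2^{-j(sp_*+p_*/2-1)},\qquad\sum_{j>J}\sum_k\beta_{j,k}^2\le Cn^{-2(s+1/2-1/p_*)}\le Cn^{-2s/(2s+1)}.\tag{6.3}$$

**Lemma 6.1.** *For $j_0\le j\le J$, let $\Gamma_j(k,k')=\operatorname{Cov}(Y^{(a)}_{j,k},Y^{(a)}_{j,k'})$, which does not depend on $a$. Write $k\sim k'$ if the supports of $\psi_{j,k}$ and $\psi_{j,k'}$ meet. Then*

$$|\Gamma_j(k,k')|\le\frac Cn\big(\mathbb I_{\{k\sim k'\}}+\ell_n2^{-j}\big),\tag{6.4}$$

$$\sum_{j'<j}\sum_k\operatorname{Var}\big(Y^{(a)}_{j',k}\big)\le C\rho_j,\tag{6.5}$$

$$\mathbb E(\hat\mu-\mu_f)^2\le C\tau/n.\tag{6.6}$$

*Proof of Lemma 6.1.* Consider the covariance of $(\psi_{j,k}/w)(Z_0)$ and $(\psi_{j,k'}/w)(Z_m)$. For $m=0$, its absolute value is at most $C(\mathbb I_{\{k\sim k'\}}+2^{-j})$, since $g$ is bounded. For $m\ne0$, it is at most $C\min(2^{-j},2^ja_{|m|})$, by (2.4) and (6.1).

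Use the bound $C2^{-j}$ for the $O(\ell_n)$ lags with $0<|m|\le\tau(4\ln n)^{1/\theta}$. At larger lags $a_{|m|}\le\gamma n^{-4}$, so those up to $n$ contribute at most $Cn^{-2}$ in total. This proves (6.4).

The same proof applies to the $\phi_{j,k}$. The left side of (6.5) is invariant under an orthonormal change of basis of $V_j$. Computing it in the basis $(\phi_{j,k})_k$ gives (6.5).

Finally, $1/\hat\mu$ has mean $1/\mu_f$ and variance at most $Cn^{-1}(1+\sum_ma_m)\le C\tau/n$. Since $\hat\mu,\mu_f\le w_+$, (6.6) follows. □

**Lemma 6.2.** *Let $j_0\le j_*\le J$ satisfy $2^{-2j_*s}\le\rho_{j_*}$. Then*

$$\sum_{j=j_*}^J\sum_k\Big[\sigma_j^2\,\mathbb P\big(|Y^{(1)}_{j,k}|>t_j\big)+\beta_{j,k}^2\,\mathbb P\big(|Y^{(1)}_{j,k}|\le2t_j\big)\Big]\le C\rho_{j_*}^{1-\lambda}2^{-2j_*s\lambda}.$$

*Proof of Lemma 6.2.* For $j\ge j_*$, put $x_j=2^{-2js}/\rho_j\le1$. Then $t_j=\sigma_jx_j^{-\lambda/2}\ge\sigma_j$. By (6.4), $\operatorname{Var}(Y^{(1)}_{j,k})\le C\sigma_j^2$.

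If $|\beta_{j,k}|\le t_j/2$, Chebyshev's inequality bounds the first summand by $C\sigma_j^2x_j^\lambda$. Otherwise that summand is at most $t_j^2\le Ct_j^{2-p_*}|\beta_{j,k}|^{p_*}$.

The second summand is also at most $Ct_j^{2-p_*}|\beta_{j,k}|^{p_*}$. This is immediate if $|\beta_{j,k}|\le4t_j$. Otherwise Chebyshev's inequality bounds it by $C\sigma_j^2\le Ct_j^2$, which suffices.

By (6.3), level $j$ therefore contributes at most

$$C\rho_j\big(x_j^\lambda+x_j^{p_*/2-\lambda(2-p_*)/2}\big)=2C\rho_j^{1-\lambda}2^{-2js\lambda}.$$

Our parameters satisfy $s>2/p_*-1$, which is equivalent to $1-\lambda<2s\lambda$. Since $\rho_{j+1}\le2\rho_j$, these bounds decrease geometrically in $j$. □

We next construct the processes for the lower bounds. Fix $\kappa'>0$ and put

$$D=\lceil N^{\kappa'}\rceil,\qquad\varepsilon=\frac{2B}D,\qquad L=\Big\lfloor\tau\Big(\ln\frac\gamma{2\varepsilon}\Big)^{1/\theta}\Big\rfloor.$$

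Define $\alpha$ by $(1-\alpha)^L=1-\varepsilon$. Then

$$L\sim(\kappa'/\kappa)^{1/\theta}\ell_n,\qquad\alpha\sim\varepsilon/L.\tag{6.7}$$

Let $h_0,\dots,h_D$ be densities on $[0,1]$, and let $0\le\pi_k\le B/D^2$ for $1\le k\le D$. Place a mark at each integer independently with probability $\alpha$. Give the marks independent labels, with probabilities

$$u_k=\pi_k/\varepsilon\quad(1\le k\le D),\qquad u_0=1-\sum_{k\ge1}u_k\ge\tfrac12.$$

Time $i$ is *governed* by the latest mark in $\{i-L+1,\dots,i\}$, if there is one. Let $S_i$ be the label of that mark, and let $S_i=0$ if there is none. Generate $Z_i$ with density $h_{S_i}$, using a fresh independent uniform variable at each time.

**Proposition 6.3.** *Suppose that $h_1,\dots,h_D$ have disjoint supports and that, for fixed $C$ and $B''<B$,*

$$\|h_0\|_\infty\le C,\qquad\|h_k\|_\infty\le CD,\qquad\pi_k\|h_k\|_\infty^2\le B''\quad(1\le k\le D).$$

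*Then $(Z_i)$ is strictly stationary with marginal density*

$$g=\Big(1-\sum_{k\ge1}\pi_k\Big)h_0+\sum_{k\ge1}\pi_kh_k,\tag{6.8}$$

*and it satisfies (2.3) and (2.4) for large $n$.*

*Proof of Proposition 6.3.* Stationarity is clear. A given time is governed by a mark with probability $\varepsilon$, which gives (6.8).

For $m\ge L$, the sequences $(Z_i)_{i\le0}$ and $(Z_i)_{i\ge m}$ use disjoint sets of independent variables, so $a_m=0$. For $1\le m<L$, regenerate $(Z_i)_{i\ge1}$ with the same uniforms after erasing all marks at times $\le0$. The new sequence is independent of $(Z_i)_{i\le0}$. It differs from the old one with probability at most $\varepsilon$. The joint law of past and future is thus within $2\varepsilon$ of the product law in total variation. Since $2\varepsilon\le\gamma\exp(-(L/\tau)^\theta)$, (2.3) holds, also for the $\beta$-mixing coefficients.

For (2.4), note that $\bar h=\sum_{k\ge0}u_kh_k$ is bounded by a constant, because the supports of $h_1,\dots,h_D$ are disjoint. Condition on the positions of the marks. There are three cases.

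- Neither $0$ nor $m$ is governed. This has probability at least $1-2\varepsilon$, and $(Z_0,Z_m)$ has density $h_0\otimes h_0$.
- Both are governed by the same mark. This has some probability $\varepsilon_m\le\varepsilon$, and the density is $\sum_{k\ge0}u_kh_k\otimes h_k$.
- Otherwise, the density is a product of two factors from $\{h_0,\bar h\}$.

Since $g=(1-\varepsilon)h_0+\varepsilon\bar h$, we obtain, uniformly in $m$ and on $[0,1]^2$,

$$g_{(Z_0,Z_m)}-g\otimes g=\frac{\varepsilon_m}\varepsilon\sum_{k\ge1}\pi_k\,h_k\otimes h_k+O(\varepsilon).$$

The first term lies in $[0,B'']$, and $\varepsilon\to0$. □

We record one more estimate. Let $\chi$ be a fixed smooth function supported in $(0,1)$, and put $\chi_k(x)=\chi(Dx-k+1)$ for any integer $D\ge1$. If all $|y_k|\le1$, Taylor's formula and the vanishing moments bound each level-$j$ coefficient of $\sum_ky_k\chi_k$ by $C2^{-j/2}\min\{1,(D2^{-j})^\nu\}$. As $\nu>s$, summing over the levels gives

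$$\Big\|\sum_{k=1}^Dy_k\chi_k\Big\|_{s,p,r}\le CD^s\max_k|y_k|.\tag{6.9}$$

### 6.2. Proofs of the Main Results

*Proof of Theorem 5.1.* The first claim follows from the usual argument for independent samples. Take $D=\lceil n^{1/(2s+1)}\rceil$ and a nonzero $\chi$ with integral zero. By (6.9), the densities $1+aD^{-s}\sum_k\pm\chi_k$ belong to $\mathcal F$ for a small fixed $a>0$. The map $f\mapsto g$ is Lipschitz in $\mathbb L^2$ on this family, and the resulting $g$ are bounded below. Changing one sign therefore gives a chi-square divergence at most $Ca^2D^{-2s-1}\le Ca^2/n$ per observation. Assouad's lemma [20, Chapter 2] yields $R_n\ge C^{-1}D^{-2s}$.

We now prove (5.1).

*Construction of the Alternatives.* Fix $\eta\in(0,1)$, $\kappa'\in(0,\kappa)$, $B'\in(0,B)$ and $f_1\in\mathcal F$. Put $f_0=(1-\eta)f_1+\eta$ and $\mu_0=\mu_{f_0}$. Then $f_0\ge\eta$, $\|f_0\|_\infty<A$ and $\|f_0\|_{s,p,r}<M$.

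Use $D,\varepsilon,L,\alpha$ from the construction preceding Proposition 6.3. Take $0\le\chi\le1$ with $\int\chi^2\ge1-\eta$. For $1\le k\le D$, set

$$W_k=\sup_{[(k-1)/D,\,k/D]}w,\qquad c_k=\int w\chi_k,\qquad z_k=\frac{B'\mu_0c_k}{W_k^2}.$$

Both $c_k$ and $z_k$ have order $1/D$, and $c_k\le W_k/D$. For large $n$, the function $f_*=f_0-\sum_kz_k\chi_k$ is at least $\eta/2$. Define

$$c_0=\int wf_*=\mu_0-\sum_kz_kc_k,\qquad h_0=\frac{wf_*}{c_0},\qquad h_k=\frac{w\chi_k}{c_k}.$$

Let $\Delta=(\ell_n/n)^{1/2}\ln n$. Since $\kappa'<\kappa$ and $N\ge n^\delta$,

$$\Delta D^{\max(s,1)}\to0.\tag{6.10}$$

For $v\in[-\Delta,\Delta]^D$, put $\pi_k=(z_k+v_k)c_k/\mu_0$. As $\Delta D\to0$, we have, uniformly in $k$ and $v$,

$$\pi_k=(1+o(1))B'c_k^2/W_k^2.\tag{6.11}$$

Hence $0<\pi_k\le B/D^2$ and $\pi_k\|h_k\|_\infty^2\le(1+o(1))B'$. Proposition 6.3 applies.

Let $g_v$ be the marginal density (6.8), and let $\zeta=\sum_kv_kc_k/c_0$. Substitution gives

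$$\frac{\mu_0g_v}w=f_0+\sum_kv_k\chi_k-\zeta f_*=(1-\zeta)f_0+\sum_k(v_k+\zeta z_k)\chi_k.\tag{6.12}$$

Write the integral of (6.12) as $1+\zeta'$. Both $\zeta$ and $\zeta'$ are linear forms in $v$ with coefficients $O(1/D)$, so both are $O(\Delta)$. Dividing (6.12) by $1+\zeta'$ gives a density $f_v$ whose biased version is exactly $g_v$.

By (6.9) and (6.10), $\|f_v-f_0\|_\infty\le C\Delta\to0$ and $\|f_v-f_0\|_{s,p,r}\le C\Delta D^s\to0$. All these processes therefore belong to $\mathcal P_n$ for large $n$.

*Lower Bound for the Bayes Risk.* Give the $v_k$ independent priors with density $\Delta^{-1}\cos^2(\pi x/(2\Delta))$ on $[-\Delta,\Delta]$. This prior is centered and has Fisher information less than $10/\Delta^2$. Let $\mathbf E$ denote expectation over both the prior and the data. By (6.12),

$$\mathbf E\Big\|f_v-f_0-\sum_kv_k\chi_k\Big\|^2\le C\,\mathbf E(\zeta^2+\zeta'^2)\le\frac{C\Delta^2}D=o(\ell_n/n).\tag{6.13}$$

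Reveal the marks and labels at times $2-L,\dots,n$. Given these, the law of the sample does not depend on $v$, because $h_0,\dots,h_D$ do not. The revealed data are $n+L-1$ independent categorical variables, in which $v_k$ affects only the probabilities $\alpha u_k$ and $\alpha u_0$. By (6.7) and (6.11), the Fisher information for $v_k$ is

$$(n+L-1)\Big(\frac{\alpha c_k}{\varepsilon\mu_0}\Big)^2\Big(\frac1{\alpha u_k}+\frac1{\alpha u_0}\Big)=(1+o(1))\frac{nW_k^2}{LB'\mu_0^2},$$

uniformly in $k$ and $v$. Here we used $u_k=O(1/D)$ and $u_0\ge1/2$.

The van Trees inequality [21] bounds the Bayes quadratic risk below by the reciprocal of the sum of the mean Fisher information and the prior information. Apply it to $v_k$, conditionally on the other coordinates. Since $\Delta^{-2}=o(n/L)$, every estimator $\hat v_k$ satisfies

$$\mathbf E(\hat v_k-v_k)^2\ge(1-o(1))\frac{B'\mu_0^2L}{nW_k^2}.$$

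Given an estimator $\hat f$, take $\hat v_k=\langle\hat f-f_0,\chi_k\rangle/\|\chi_k\|^2$. Bessel's inequality yields

$$\mathbf E\Big\|\hat f-f_0-\sum_kv_k\chi_k\Big\|^2\ge(1-o(1))(1-\eta)B'\mu_0^2\,\frac Ln\cdot\frac1D\sum_kW_k^{-2}.$$

The last factor is a lower Darboux sum of $w^{-2}$, so it tends to $\mathcal I(w)$. With (6.13), (6.7) and Minkowski's inequality, we get

$$\liminf\frac{nR_n}{\ell_n}\ge(1-\eta)B'\mu_0^2\,\mathcal I(w)\,(\kappa'/\kappa)^{1/\theta}.$$

Let $\eta\to0$, $B'\to B$ and $\kappa'\to\kappa$, and take the supremum over $f_1$. This gives (5.1). □

*Proof of Theorem 5.2.* Put $r_n=n^{-2s/(2s+1)}+\ell_n/n$. By (6.3), (6.6) and $\hat\mu\le w_+$, it suffices to show that

$$\mathbb E\sum_{j\le J}\sum_k(\hat\beta_{j,k}-\beta_{j,k})^2\le Cr_n.$$

*Upper Bounds for One Group.* Write $\xi^{(a)}=Y^{(a)}-\beta$. For a group $S$, set $d=|S|/n$, $y=Y_S^{(2)}$ and $G=yy^\top/(\|y\|^2+d)$. Then

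$$\hat\beta_S-\beta_S=G\xi_S^{(3)}-(I-G)\beta_S.$$

Since $0\le G\le I$,

$$\|(I-G)\beta_S\|^2\le\beta_S^\top(I-G)\beta_S=\min_{x\in\mathbb R}\big(\|\beta_S-xy\|^2+dx^2\big)\le\min\big(\|\beta_S\|^2,\|\xi_S^{(2)}\|^2+d\big).$$

Also $\|G\xi_S^{(3)}\|^2\le\min\big(\|\xi_S^{(3)}\|^2,\langle y,\xi_S^{(3)}\rangle^2/(4d)\big)$. We obtain two pathwise bounds:

$$\|\hat\beta_S-\beta_S\|^2\le2\big(\|\xi_S^{(2)}\|^2+\|\xi_S^{(3)}\|^2+d\big),\tag{6.14}$$

$$\|\hat\beta_S-\beta_S\|^2\le2\|\beta_S\|^2+\frac{\|\beta_S\|^2\|\xi_S^{(3)}\|^2+\langle\xi_S^{(2)},\xi_S^{(3)}\rangle^2}d.\tag{6.15}$$

*Upper Bound for the Low Levels.* Let $j_2$ be the least integer with $2^{j_2}\ge n^{1/(2s+1)}+\ell_n$. For large $n$, we have $j_0\le j_2\le J$ and $2^{-2j_2s}\le\rho_{j_2}\le Cr_n$. By (6.14) and (6.5), the levels $j<j_2$ together contribute at most $C\rho_{j_2}$.

*Upper Bound for the High Levels.* For $j\ge j_2$, we have $1/n\le\sigma_j^2\le2/n$ and $t_j\ge n^{-1/2}$. Choose $t_j'\in[t_j,2t_j)$ of the form $2^i/\sqrt n$, with $i\ge0$ an integer. On each group, either all $|Y^{(1)}_{j,k}|$ exceed $t_j'$ or none does. Use (6.14) in the first case and (6.15) in the second.

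After the squares are expanded, the resulting bound has the form required for decoupling. We may thus treat the segments as independent and condition on the first, which fixes the groups. By (6.4), the right side of (6.14) has conditional mean at most $C|S|\sigma_j^2$. Moreover, conditionally,

$$\mathbb E\|\xi_S^{(3)}\|^2\le Cd,\qquad\mathbb E\langle\xi_S^{(2)},\xi_S^{(3)}\rangle^2=\sum_{k,k'\in S}\Gamma_j(k,k')^2\le\frac C{n^2}\big(|S|+|S|^2\ell_n^24^{-j}\big).$$

So the right side of (6.15) has conditional mean at most

$$C\|\beta_S\|^2+\frac Cn\big(1+|S|\ell_n^24^{-j}\big).$$

By Lemma 6.2, the terms $|S|\sigma_j^2$ from the first case and $\|\beta_S\|^2$ from the second have total expectation at most $C\rho_{j_2}$. Each level has $O(\ln n)$ groups, since $|Y^{(1)}_{j,k}|\le C\sqrt n$. The remaining terms therefore sum to at most

$$\frac Cn\sum_{j=j_2}^J\big(\ln n+\ell_n^22^{-j}\big)\le\frac{C((\ln n)^2+\ell_n)}n\le Cr_n.\qquad\square$$

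*Proof of Theorem 5.3.* Write $\mathcal V=B\int w^{-2}$ and $\tilde X_t=\min(X_t,\sqrt N)$.

*Upper Bound for $\hat h$.* We have $\mathbb EX_t=Qq$. By (2.4),

$$\operatorname{Var}X_t(x)\le\frac{CD_1}b+B\big(Q(1/w)(x)\big)^2.$$

In particular $\mathbb EX_t(x)^2\le C$, so $0\le Qq-\mathbb E\tilde X_t\le C/\sqrt N$. Hence

$$\|\mathbb E\hat h-Qq\|^2\le C\tau/n=o(\ell_n/n).\tag{6.16}$$

Truncation is 1-Lipschitz, so it does not increase the variance. Jensen's inequality and (4.4) give

$$\mathbb E\|\tilde X_t-\mathbb E\tilde X_t\|^2\le\mathcal V+o(1).\tag{6.17}$$

Since $\int X_t\le1/w_-$ and $0\le X_t\le D_1/w_-$, we also have, almost surely,

$$\|\tilde X_t\|^2\le C\min(\sqrt N,D_1)\le CN^\kappa(\ln n)^2.\tag{6.18}$$

Fix $\eta>0$ and let $K=\lceil(1+\eta)\ell_n/b\rceil+1$. Blocks $t$ and $t+mK$ are at distance at least $m(1+\eta)\ell_n$. By (6.2), (6.18) and (2.3), the absolute covariances between $\tilde X_t$ and the $\tilde X_{t+mK}$, $m\ge1$, sum to at most

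$$CN^\kappa(\ln n)^2\sum_{m\ge1}N^{-\kappa(1+\eta)^\theta m^\theta}=o(1).$$

Split $\{1,\dots,T\}$ into residue classes modulo $K$. By (6.17), the centered sum over one class has mean squared norm at most $(T/K+1)(\mathcal V+o(1))$. Minkowski's inequality over the $K$ classes gives

$$\mathbb E\|\hat h-\mathbb E\hat h\|^2\le\frac{K^2}{T^2}\Big(\frac TK+1\Big)(\mathcal V+o(1)).$$

Now $K/T\sim(1+\eta)\ell_n/n\to0$, and $\eta$ is arbitrary. With (6.16), this proves

$$\mathbb E\|\hat h-Qq\|^2\le(\mathcal V+o(1))\,\ell_n/n.\tag{6.19}$$

*Upper Bound for $\hat q_+$.* Write $q=q_-+q_+$, where $q_-$ is the projection of $q$ onto $V_{j_1}$. We have $\rho_{j_1}\sim\ell_n/n$ and $2^{-2j_1s}\le\omega^{-2s}\ell_n/n$. Decoupling, (6.4), Lemma 6.2 and (6.3) yield

$$\mathbb E\|\hat q_+-q_+\|^2\le C\omega^{-2s\lambda}\frac{\ell_n}n+Cn^{-2s/(2s+1)}=o(\ell_n/n),\tag{6.20}$$

where the last step uses (4.3).

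*Upper Bound for $\hat q_-$.* For $u\in V_{j_1}$, Poincaré's inequality on each bin, (3.1) and (4.4) give

$$\|u-Qu\|\le\|u'\|/D_1\le o(1)\|u\|.$$

By the definition of $\hat q_-$, the function $Q(\hat q_--q_-)$ is the orthogonal projection of $\hat h-Qq+Q(q_+-\hat q_+)$ onto $QV_{j_1}$. Consequently,

$$\|\hat q_--q_-\|\le(1+o(1))\big(\|\hat h-Qq\|+\|\hat q_+-q_+\|\big).$$

Clipping cannot increase the error, since $0\le q\le A/w_-$. So (6.19) and (6.20) give $\mathbb E\|\hat q-q\|^2\le(\mathcal V+o(1))\ell_n/n$. Finally,

$$\hat f^{\rm sh}-f=\mu_f(\hat q-q)+(\hat\mu-\mu_f)\hat q.$$

By (6.6), the last term has mean squared norm $O(\tau/n)=o(\ell_n/n)$. This proves the upper bound. If $w$ is Riemann integrable, then $\mathcal I(w)=\int w^{-2}$ and (5.1) matches it. □

*Proof of Theorem 5.4.* Let $\mathcal Ku=\int K_n(z,\cdot)u(z)\,dz$, so that $\mathbb E\hat f=\mathcal Kf$. It suffices to consider subsequences along which the maximal risk is $O(\ell_n/n)$. Then $\|(\mathcal K-I)f\|^2\le C\ell_n/n$ for all $f\in\mathcal F$.

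Use the construction in the proof of Theorem 5.1 with $f_0=1$ and $v=0$, but now allow any $\kappa'\in(0,1/(2s))$. Condition (6.10) is not needed when $v=0$. Here $c_k=c_1$, $h_k=\chi_k/c_1$ and $\pi_k=B'c_1^2$ for $k\ge1$. By Proposition 6.3, the process belongs to $\mathcal P_n$, with uniform marginal.

For a small fixed $a>0$, all the densities $1+aD^{-s}\sum_k\pm(\chi_k-c_1)$ belong to $\mathcal F$. Apply the bias bound to them and to $f=1$, and average over the signs. This gives

$$\sum_k\|(\mathcal K-I)(\chi_k-c_1)\|^2\le CD^{2s}\ell_n/n=o(1).$$

The $\chi_k$ are orthogonal, so $\inf_{y\in\mathbb L^2}\sum_k\|\chi_k-y\|^2=(1-1/D)\int\chi^2$. By the triangle inequality,

$$\inf_{y\in\mathbb L^2}\sum_k\|\mathcal K\chi_k-y\|^2\ge1-\eta-o(1).$$

If $U$ is the label of a mark, it follows that

$$\mathbb E\|\mathcal Kh_U-\mathbb E\mathcal Kh_U\|^2\ge(1-\eta-o(1))B'/\varepsilon.\tag{6.21}$$

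Let $n_t$ be the number of times in $\{1,\dots,n\}$ governed by a mark at $t$. For $1\le t\le n-L+1$, we have $\mathbb P(n_t=L)\ge\alpha(1-\varepsilon)$. Hence $\mathbb E\sum_tn_t^2\ge(1-o(1))n\varepsilon L$.

Given the marks and labels, $\hat f$ has mean $n^{-1}\sum_i\mathcal Kh_{S_i}$. Given the positions alone, the labels are independent. The conditional variance formula and (6.21) therefore give

$$\mathbb E\|\hat f-1\|^2\ge\frac{\mathbb E\sum_tn_t^2}{n^2}\,\mathbb E\|\mathcal Kh_U-\mathbb E\mathcal Kh_U\|^2\ge(1-\eta-o(1))\frac{B'L}n.$$

Use (6.7) with $\kappa=1/2$, and let $\eta\to0$, $B'\to B$ and $\kappa'\to1/(2s)$. The last assertion follows from Theorem 5.3. □

*Proof of Theorem 5.5.* Cut $\{1,\dots,n\}$ into consecutive blocks of length $b_1=\lceil\tau\rceil+2^j$, the last possibly shorter. For fixed $k$, let $G_t$ be the sum of $2^{j/2}\phi_{j,k}(Z_i)/(b_1w(Z_i))$ over block $t$.

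Put $x=b_12^{-j}\ge1$. The densities of orders one, two and three are bounded. The number of observations of a block falling in the support of $\phi_{j,k}$ therefore has third moment at most $C(x+x^2+x^3)$. Since $|G_t|$ is at most $C/x$ times this number, $\mathbb E|G_t|^3\le C$.

By (6.1) and $b_1\ge\tau$, we have $|\operatorname{Cov}(G_t,G_{t+m})|\le C\exp(-(m-1)^\theta/3)$ for $m\ge1$. So $\operatorname{Var}(\sum_tG_t)\le Cn/b_1$, which gives

$$\operatorname{Var}\Big(\frac1n\sum_{i=1}^n\frac{\phi_{j,k}(Z_i)}{w(Z_i)}\Big)\le C2^{-j}\frac{b_1}n.$$

Sum over $k$, add the squared bias $C2^{-2js}$, and use (6.6). The MISE is at most $C(b_1/n+2^{-2js})\le C(\tau/n+n^{-2s/(2s+1)})$. □

## References

[1] C. Chesneau, "Adaptive wavelet estimation of a biased density for strongly mixing sequences," *International Journal of Mathematics and Mathematical Sciences*, vol. 2011, Article ID 604150, 2011.

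[2] S. Efromovich, "Density estimation for biased data," *The Annals of Statistics*, vol. 32, pp. 1137–1161, 2004.

[3] K. Tribouley and G. Viennet, "$L_p$ adaptive density estimation in a $\beta$ mixing framework," *Annales de l'IHP Probabilités et Statistiques*, vol. 34, pp. 179–208, 1998.

[4] F. Comte and F. Merlevède, "Adaptive estimation of the stationary density of discrete and continuous time mixing processes," *ESAIM: Probability and Statistics*, vol. 6, pp. 211–238, 2002.

[5] M. Lerasle, "Optimal model selection for density estimation of stationary data under various mixing conditions," *The Annals of Statistics*, vol. 39, pp. 1852–1877, 2011.

[6] N. Asin and J. Johannes, "Adaptive non-parametric estimation in the presence of dependence," arXiv:1602.00531.

[7] C. Chesneau, "A general result on the mean integrated squared error of the hard thresholding wavelet estimator under $\alpha$-mixing dependence," *Journal of Probability and Statistics*, 2014.

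[8] S. Ammous, J. Dedecker, and C. Duval, "Adaptive directional estimator of the density in $\mathbb R^d$ for independent and mixing sequences," arXiv:2305.13572.

[9] J. V. Castellana and M. R. Leadbetter, "On smoothed probability density estimation for stationary processes," *Stochastic Processes and their Applications*, vol. 21, pp. 179–193, 1986.

[10] D. Bosq, *Nonparametric Statistics for Stochastic Processes*, 2nd edition, Springer, 1998.

[11] C. Amorino and A. Gloter, "Estimation of the invariant density for discretely observed diffusion processes: impact of the sampling and of the asynchronicity," arXiv:2203.01055.

[12] C. Amorino and A. Gloter, "Minimax rate of estimation for invariant densities associated to continuous stochastic differential equations over anisotropic Hölder classes," arXiv:2110.02774.

[13] C. Amorino and E. Nualart, "Optimal convergence rates for the invariant density estimation of jump-diffusion processes," arXiv:2101.08548.

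[14] P. Doukhan, P. Massart, and E. Rio, "The functional central limit theorem for strongly mixing processes," *Annales de l'IHP Probabilités et Statistiques*, vol. 30, pp. 63–82, 1994.

[15] A. Cohen, I. Daubechies, and P. Vial, "Wavelets on the interval and fast wavelet transforms," *Applied and Computational Harmonic Analysis*, vol. 1, pp. 54–81, 1993.

[16] P. Rigollet and A. B. Tsybakov, "Linear and convex aggregation of density estimators," *Mathematical Methods of Statistics*, vol. 16, pp. 260–280, 2007.

[17] B. Delyon and A. Juditsky, "On minimax wavelet estimators," *Applied and Computational Harmonic Analysis*, vol. 3, pp. 215–228, 1996.

[18] P. Doukhan, *Mixing: Properties and Examples*, Springer, 1994.

[19] H. Dehling and W. Philipp, "Almost sure invariance principles for weakly dependent vector-valued random variables," *The Annals of Probability*, vol. 10, pp. 689–701, 1982.

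[20] A. B. Tsybakov, *Introduction to Nonparametric Estimation*, Springer, 2009.

[21] R. D. Gill and B. Y. Levit, "Applications of the van Trees inequality: a Bayesian Cramér–Rao bound," *Bernoulli*, vol. 1, pp. 59–79, 1995.
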